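# Constrained Control under Bounded Measurement Noise Is PSPACE-Complete for Stable Linear Systems with Seven States

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact state measurements and fixed dimension, one first-step constraint of polynomial size keeps a predictive controller feasible whenever the constraints can be met with a prescribed margin. Tube-based schemes extend this construction to bounded measurement noise, but become conservative. We determine the computational cost of removing that conservatism. We consider stable linear systems with polytopic constraint and uncertainty sets, and count the time constant and the inverse margin in unary. Distinguishing systems that can be controlled with margin from systems that cannot be controlled at all is PSPACE-complete. Seven states, one input, no process disturbance and a box bound on the noise suffice. Some such systems can be controlled with margin, yet every controller that satisfies the constraints must decide quantified Boolean formulas online. Unless PSPACE ⊆ P/poly, no scheme based on quadratic programs of polynomial size can control them, whatever is computed offline. Finally, for fixed dimension $n$ and symmetric disturbance and noise sets, we give a design that loses a factor $1+\gamma$ in the uncertainty level and takes time $\exp(\gamma^{-(2n+2)}\,\mathrm{polylog}(\text{size}))$. Under the exponential time hypothesis, the exponent $2n+2$ cannot be lowered below $(n-5)/4$ for odd $n\ge7$.

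## I. INTRODUCTION

A predictive controller stays feasible if its first step is confined to a suitable robust control invariant set. With exact state measurements, this device need not lose anything. Built on the maximal invariant set, it excludes only inputs after which no controller could meet the constraints [2], [3]. Kerz et al. [1] carried it over to data-driven stochastic predictive control with bounded measurement noise $\mu_k$. They treat the measured state as the state of an artificial system with disturbance $Ed_k-A\mu_k+\mu_{k+1}$, and obtain a small quadratic program.

This extension is no longer lossless. Take $x_{k+1}=0.9x_k+u_k$ with $|x_k|\le5$, $|u_k|\le1$ and $|\mu_k|\le1$. The zero input satisfies all constraints. The artificial disturbance, however, ranges over $[-1.9,1.9]$, so a nonempty invariant set must have supremum at least $9$. The first-step set of [1] is therefore empty.

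One may hope that a better observer, a longer window of measurements or a richer tube closes the gap, as the Kalman filter does in linear quadratic Gaussian control. The setting looks favorable. The dynamics are linear, all sets are convex, and the input has no influence on what can be learned. Even optimal set-valued estimation needs only linear programming. We show that the control problem is nevertheless intractable in fixed dimension.

#### Related work

The set of states consistent with the measurements is a sufficient statistic for worst-case control [4]. This gives a separation into a set-valued observer and a map from sets to inputs [5], and an invariance theory for collections of sets [6]. These results do not provide an efficient way to evaluate that map in general. Tractable designs fix an observer [7] or an affine policy [8]. Data-driven schemes after [1] relax the assumptions on the offline data [9], [10], while keeping a prescribed controller structure.

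For finite systems, partial observation is known to increase complexity [11], [12]. Those reductions use arbitrary transition graphs and discrete actions, which a linear system with convex constraints does not offer. For constrained linear systems, verifying control invariance of a polytope is coNP-complete [13], and global stability of a given predictive controller is undecidable [14]. Both results concern the analysis of a given design under exact state feedback. We know of no earlier complexity separation between exact and noisy measurements for linear systems of fixed dimension.

#### Contribution

For stable systems with polytopic data, as specified in Section II, we prove the following.

1. Deciding whether the constraints can be met, up to a margin, is PSPACE-complete already with seven states (Theorem 1). With exact measurements it takes polynomial time in every fixed dimension (Proposition 1).
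2. The difficulty cannot be moved offline. On certain instances that are controllable with margin, every safe controller computes a PSPACE-complete function of its measurements (Theorem 2).
3. For fixed dimension and symmetric disturbance and noise sets, giving up any fixed factor $1+\gamma$ in the uncertainty level makes the design quasi-polynomial (Theorem 3). Its dependence on $\gamma$ has the form $\exp(\gamma^{-\Theta(n)})$, which is necessary under the exponential time hypothesis (Theorem 4).

The mechanism is that the *shape* of a planar set of consistent states can store many bits. The noise writes these bits, and the state constraints read them later. As in [11], indistinguishable hidden scenarios each check one part of a formula. Convexity prevents us from forcing discrete choices on the controller, so we let it place bets instead, in the manner of game-theoretic probability [19]. Interactive proofs [18] then provide the margin.

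#### Outline

Sections II and III state the problem and treat exact measurements. Section IV constructs the hard systems, and Section V proves the main theorems. Section VI quantifies the cost of accuracy. Section VII discusses stochastic uncertainty, and Section VIII concludes.

### NOTATION

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $\mathcal B$ for the unit cube. The symbols $\oplus$ and $\ominus$ denote Minkowski sum and Pontryagin difference. A set is symmetric if it equals its negative. P/poly is the class of languages decided by Boolean circuits of polynomial size. We use the exponential time hypothesis (ETH) in the following form, which follows from the usual one by sparsification [23]: 3-SAT with $N$ variables and $J$ clauses cannot be solved in time $2^{o(N+J)}$.

## II. PROBLEM SETUP

As in [1], the system is
$$x_{k+1}=Ax_k+Bu_k+Ed_k,\qquad \hat x_k=x_k+\mu_k, \tag{1}$$
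with $d_k\in\mathcal D$ and $\mu_k\in\mathcal M$. The initial state lies in a known set $\mathcal X_0$. The constraints are $u_k\in\mathcal U$ and $x_k\in\mathcal X$. The *dimension* $n$ is the largest of the dimensions of $x$, $u$ and $d$.

### A. Available information

Exact, sufficiently exciting input–disturbance–state data determine $(A,B,E)$. We therefore take these matrices as given. Our lower bounds then hold for any amount of offline data.

**Assumption 1.** The matrices are rational. The five sets are nonempty polytopes given by rational inequalities, and $\mathcal D$ and $\mathcal M$ contain the origin. An integer $R\ge2$ is given such that all five sets lie in $R\mathcal B$ and
$$\|B\|,\|E\|\le R,\qquad \|A^k\|\le R(1-1/R)^k\quad(k\ge0).$$

We put $\epsilon=1/R$. The *size* $S$ of an instance is its bit length plus $R$.

Since $\sum_k\|A^k\|\le R^2$, perturbing the initial state and every step by at most $a$ moves a trajectory by at most $R^2a$. We call this the *perturbation bound*.

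### B. Desired properties

A *controller* is any sequence of maps $(\hat x_0,\dots,\hat x_k)\mapsto u_k\in\mathcal U$.

**Definition 1 (Safety).** A controller is $(\gamma,\epsilon')$-*safe* if $x_k\in\mathcal X\ominus\epsilon'\mathcal B$ for all $k\ge0$ whenever
$$x_0\in\mathcal X_0,\qquad d_k\in(1+\gamma)\mathcal D,\qquad \mu_k\in(1+\gamma)\mathcal M\oplus\epsilon'\mathcal B .$$
It is *safe* if it is $(0,0)$-safe.

**Definition 2 (The problem SAFE).** Given data as in Assumption 1 and a rational $\gamma\in[0,1]$, answer *yes* if a $(\gamma,\epsilon)$-safe controller exists, and *no* if no safe controller exists. Otherwise either answer is allowed.

We use the decomposition $x_k=z_k+e_k$, where
$$z_{k+1}=Az_k+Bu_k,\quad z_0=0,\qquad e_{k+1}=Ae_k+Ed_k,\quad e_0=x_0 .$$
A controller can compute $z_k$. It may thus equivalently be written as a causal map of the purified measurements $y_k=\hat x_k-z_k=e_k+\mu_k$ [8]. For $d_k\in\mathcal D$, we have $\|z_k\|\le R^4$ and $\|e_k\|\le2R^4$.

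A *grid point* is a vector whose entries are multiples of $\Delta=1/(24R^4)$, and $\lfloor\cdot\rceil$ rounds to a nearest grid point.

## III. FIRST-STEP CONSTRAINTS WITH EXACT MEASUREMENTS

The following baseline uses standard abstraction and invariance arguments [15], [16], [24]. Its proof is in the appendix.

**Proposition 1 (Exact measurements).** If $\mathcal M=\{0\}$, then SAFE can be solved in time $S^{O(n)}$. For fixed $n$, whenever the algorithm answers yes, it also computes in polynomial time a robust control invariant polytope $\mathcal C$ with $\mathcal X_0\subseteq\mathcal C\subseteq\mathcal X$.

Every controller that obeys the first-step constraint
$$u_k\in\mathcal U,\qquad Ax_k+Bu_k\in\mathcal C\ominus E\mathcal D$$
is then recursively feasible and safe. In fixed dimension, a quadratic program of polynomial size is thus least restrictive up to the margin $\epsilon$.

## IV. A SYSTEM THAT STORES ITS MEASUREMENT NOISE

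### A. Stochastic formulas

A *stochastic formula* [17] consists of a conjunction $\varphi$ of $J$ nonempty clauses in variables $b_1,\dots,b_N\in\{\pm1\}$, and a set $\mathrm{Av}\subseteq\{1,\dots,N\}$. A clause is a disjunction of literals "$b_i=\sigma$" with $\sigma\in\{\pm1\}$.

Put $V_N(b_1,\dots,b_N)=\varphi(b)\in\{0,1\}$. Define $V_{i-1}(b_1,\dots,b_{i-1})$ as the average of $V_i$ over $b_i$ if $i\in\mathrm{Av}$, and as the maximum otherwise. The *value* of the formula is $V_0$.

**Lemma 1 (IP = PSPACE [18]).** Let $\mathcal L\subseteq\{\pm1\}^*$ be in PSPACE. In time polynomial in $l$, one can compute a stochastic formula such that $V_l(a)=1$ for $a\in\mathcal L\cap\{\pm1\}^l$, and $V_l(a)\le1/4$ for all other $a\in\{\pm1\}^l$.

This restates Shamir's protocol, which has public coins and perfect completeness. The coins are averaged and the prover's bits are maximized. The gate values of the verifier are maximized last. The types of the first $l$ variables may be chosen freely.

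Fix a stochastic formula, and put $K=N+J$ and $T=2K+1$.

### B. Dynamics and noise

We need rationals $0<\eta<\delta\le1/2$ and angles $\theta_1,\dots,\theta_q$ with rational sines and cosines such that
$$C(t):=\frac1q\sum_{j=1}^q\cos(t\theta_j)\quad\text{satisfies}\quad |C(t)|\le1-2\delta-\eta\qquad(1\le t\le T). \tag{2}$$

**Lemma 2 (Choice of angles).** Such angles can be found in polynomial time in each of the following cases.

(a) The number $q$ is fixed, $\eta=1/(18q\lceil T^{1/q}\rceil^2)$ and $\delta=4\eta$.

(b) The rational $\eta\le1/12$ is fixed, $\delta=1/2-\eta$ and $q=O(\log T)$.

The proof is in the appendix. Theorems 1 and 2 need only case (a) with $q=1$.

The system consists of oscillators $h\in\mathbb C^q$, a clock $\tau\in\mathbb R^2$ and a shift register $w\in\mathbb R^3$:
$$h^+=Fh,\qquad \tau^+=(\lambda\tau_1,\lambda^2\tau_2),\qquad w^+=(u,w_1,w_2). \tag{3}$$
Here
$$F=r\,\mathrm{diag}(e^{\mathrm i\theta_j}),\qquad r=1-\frac{\eta}{2T},\qquad \lambda=1-\frac1{2T}.$$
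Thus $r^{-T}\le1+\eta$ and $\lambda^{-T}\le2$.

Let $o(h)=\frac1q\sum_j\operatorname{Re}h_j$. The first coordinate of the state $x$ is $o(h)$. Its other coordinates are those of $\tau$ and $w$, and the real coordinates of $h$ except $\operatorname{Re}h_1$, each divided by $4$. This change of coordinates is invertible, and $n=2q+5$.

Set
$$\mathcal U=[-1,1],\qquad \mathcal D=\{0\},\qquad \mathcal M=\bar\mu\mathcal B,\qquad \bar\mu=1-\delta+\eta .$$
The margin $\gamma$ must satisfy
$$(1+\gamma)\bar\mu\le1-2\eta. \tag{4}$$
In case (a), we take $\gamma=\eta$. In case (b), any $\gamma<1$ satisfies (4) if $\eta\le(1-\gamma)/12$.

The initial set $\mathcal X_0$ is given by $\tau=(1,1)$, $w=0$ and
$$|\operatorname{Re}h_j|,\ |\operatorname{Im}h_j|\le2\quad(1\le j\le q),\qquad |o(F^{2i}h)|\le1\quad(1\le i\le N). \tag{5}$$
We write $h(k)$ for the oscillator state at time $k$. Its entries have modulus at most $3$.

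### C. State constraints

For each literal, define
$$L_{i,\sigma}=\frac{\sigma\,o(h(2i))-1}{\eta}.$$
By (5), $L_{i,\sigma}\le0$ on every trajectory.

A *test* is an inequality $g\le0$ imposed at one time $s$. We use the following tests.

| Time $s$ | Expression $g$ | Range |
|---|---|---|
| $1$ | $w_1-3/4$ | |
| $2i+1$ | $w_1-w_3-\sigma\mathbf 1[i\in\mathrm{Av}]\,w_2+4L_{i,\sigma}$ | $1\le i\le N$, $\sigma=\pm1$ |
| $2(N+j)+1$ | $w_1-w_3+4L_{i,\sigma}$ | each literal "$b_i=\sigma$" of clause $j$ |
| $T$ | $7/8-w_1$ | |

Write $v_i=u_{2i}$ and $c_i=u_{2i-1}$. At time $2i+1$, the register holds $(v_i,c_i,v_{i-1})$. One may read $v_i$ as a capital and $c_i$ as a bet on $b_i$. The capital must grow from at most $3/4$ to at least $7/8$. Apart from winning bets, it can grow only when a clause is false.

The clock turns these tests into time-invariant constraints. In a test for time $s$, replace $h(2i)$ by $F^{2i-s}h$ and multiply constant terms by $\lambda^{-s}\tau_1$. This makes $g$ a linear form in $x$ with the intended value at time $s$. At all times and along every trajectory,
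$$|g(x_k)|\le3+\frac{4(6+2)}\eta\le\frac{40}\eta .$$
Let $\phi_s(x)=2\lambda^{-s}\tau_1-\lambda^{-2s}\tau_2$. Then $\phi_s(x_k)=1-(1-\lambda^{k-s})^2$. This equals $1$ for $k=s$ and lies in $[0,1-1/(4T^2)]$ for every other $k\ge0$.

With $\kappa=\eta/(320T^2)$, define the symmetric polytope
$$\mathcal X=\{x:\ \|x\|\le4,\ \ |\phi_s(x)+\kappa g(x)|\le1\ \text{for all tests }(s,g)\}. \tag{6}$$
The box constraint always has slack at least $1$. The row of a test has slack at least $1/(8T^2)$ at all times $k\ne s$. At time $s$, its slack is $-\kappa g(x_s)$.

Put $\zeta=1/(16(K+2))$. All row norms in (6) are polynomial in $q$ and $1/\eta$, and $\|A^k\|\le\mathrm{poly}(q)\,r^k$. We can therefore choose $R\ge\max\{T,1/\eta\}$, polynomial in $T$, $q$ and $1/\eta$, such that:

- Assumption 1 holds.
- A slack of $\kappa\zeta$ in every row implies membership in $\mathcal X\ominus\epsilon\mathcal B$.

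All data have polynomial bit length and are computable in polynomial time.

### D. Safe and unsafe instances

**Lemma 3 (Small value gives safety).** If $V_0\le5/8$, then a $(\gamma,\epsilon)$-safe controller exists.

*Proof.* By (4) and $\epsilon\le\eta$, the enlarged noise satisfies $\|\mu_k\|\le1-\eta$. At time $2i$, for $1\le i\le N$, the controller sets $b_i$ to the sign of the first coordinate of $\hat x_{2i}$, with $\operatorname{sign}0=1$. For $\sigma=-b_i$, this implies $\sigma\,o(h(2i))\le1-\eta$. Hence
$$L_{i,b_i}\le0,\qquad L_{i,-b_i}\le-1. \tag{7}$$

Let $V_i$ denote the value after $b_1,\dots,b_i$. For $1\le j\le J$, put $V_{N+j}=1$ if $\varphi(b)=1$ or if one of the first $j$ clauses is false. Put $V_{N+j}=0$ otherwise. Then $V_K=1$, and $V_{N+j}=V_{N+j-1}$ whenever clause $j$ is true.

The controller applies
$$v_i=V_i-i\zeta\quad(0\le i\le K),\qquad c_i=\frac{V_i(b_1,\dots,b_{i-1},1)-V_i(b_1,\dots,b_{i-1},-1)}2\quad(i\in\mathrm{Av}).$$
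All other inputs are zero. These inputs are causal and lie in $[-1,1]$.

By (7), a test with $\sigma=-b_i$ has $g\le3-4=-1$. A test with $\sigma=b_i$ has $g\le-\zeta$, for one of three reasons:

- For an averaged variable, $V_i=V_{i-1}+b_ic_i$.
- For a maximized variable, $V_i\le V_{i-1}$.
- For a clause test, the clause is true, so $V_{N+j}=V_{N+j-1}$.

The first and last tests have $g\le-1/8$ and $g\le-1/16$, respectively. Every row of (6) thus has slack at least $\kappa\zeta$ at all times. ∎

For $b\in\{\pm1\}^N$, define a measurement sequence $\hat x(b)$. At time $2i$, for $1\le i\le N$, its first coordinate is $\delta b_i$. All other entries are zero.

**Lemma 4 (Safety forces winning bets).** Let $\varphi(b)=1$. Feed a controller any measurement sequence within distance $\eta$ of $\hat x(b)$ at each time up to $T$, and let $c_i$ be the resulting bets. If the controller is safe, then
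$$\sum_{i\in\mathrm{Av}}b_ic_i\ge\frac18. \tag{8}$$
If the sum is nonpositive, then an admissible trajectory producing these measurements violates a row of (6) by at least $2\kappa\zeta$.

*Proof.* For $1\le i\le N$, let *scenario $i$* start from $h(0)=b_iF^{-2i}(1,\dots,1)^\top$ and use the inputs just generated. In this scenario,
$$o(h(k))=b_i\,r^{k-2i}C(k-2i).$$
This equals $b_i$ at time $2i$. At all other times up to $T$, its modulus is at most
$$(1+\eta)(1-2\delta-\eta)\le1-2\delta .$$
Thus (5) holds, and the first state coordinate is within $1-\delta$ of that of $\hat x(b)$ up to time $T$. Every other state coordinate has modulus at most $1/2\le1-\delta$. Since $\bar\mu=1-\delta+\eta$, each of the $N$ scenarios produces the given measurements with admissible noise.

The register contents are the same in all scenarios, and $L_{i,b_i}=0$ in scenario $i$. Select the following $K+2$ tests:

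- the first and last tests, evaluated in any scenario;
- for each variable $i$, the test with $\sigma=b_i$, evaluated in scenario $i$;
- for each clause, the test of one true literal, evaluated in the scenario of its variable.

Their values sum to
$$\Big(v_0-\frac34\Big)+\sum_{i=1}^K(v_i-v_{i-1})-\sum_{i\in\mathrm{Av}}b_ic_i+\Big(\frac78-v_K\Big)=\frac18-\sum_{i\in\mathrm{Av}}b_ic_i .$$
For a safe controller, all these values are nonpositive, which gives (8). If the last sum is nonpositive, one of them is at least $1/(8(K+2))=2\zeta$. ∎

The bet $c_i$ is placed before $b_i$ appears in the measurements. From any prefix of value $1$, the noise can therefore use the following *continuation rule*:

- At a maximized variable, choose a bit that keeps the value $1$.
- At an averaged variable, both bits keep the value $1$. Choose one with $b_ic_i\le0$.

The resulting assignment satisfies $\varphi$, and no bet after the prefix contributes positively to (8). Applying the rule to the empty prefix gives the following.

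**Corollary 1.** If $V_0=1$, then no safe controller exists.

## V. COMPLEXITY OF SAFE DESIGN

### A. Reduction to a finite game

We return to a general instance satisfying Assumption 1. Put $P=40R^8$ and $H=3P$.

**Lemma 5 (Finite horizon).** Let $\pi$ be $(0,\epsilon/8)$-safe up to time $H$. Then there is a safe controller that runs at most three copies of $\pi$ at a time. It remains safe if $y_k$ is supplied with an error of at most $\epsilon/20$.

*Proof.* Write $\pi$ as a map of $y$. Fix $\bar x\in\mathcal X_0$, and let $\chi_t=\min\{1,t/P\}$. Copy $0$ is $\pi$ itself. Copy $j\ge1$ starts at time $s=jP$, and at local time $t$ it receives $\chi_ty_{s+t}+A^t\bar x$. Let $u^j_k$ be the inputs proposed by copy $j$ and $z^j_k$ their nominal response, indexed by global time.

Let $e'_t$ be the error trajectory from $\bar x$ under the disturbances $\chi_{t+1}d_{s+t}\in\mathcal D$. The difference $p_t=\chi_te_{s+t}+A^t\bar x-e'_t$ satisfies
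$$p_0=0,\qquad p_{t+1}=Ap_t+(\chi_{t+1}-\chi_t)Ae_{s+t}.$$
Hence $\|p_t\|\le2R^7/P=\epsilon/20$. Copy $j$ receives $e'_t+\chi_t\mu_{s+t}+p_t$, up to the permitted error. This is a measurement of $e'_t$ with noise in $\mathcal M\oplus(\epsilon/8)\mathcal B$. Therefore $z^j_{s+t}+e'_t\in\mathcal X\ominus(\epsilon/8)\mathcal B$ for $t\le3P$.

For $t\ge P$, we have $\chi_t=1$ and $\|A^t\bar x\|\le R^3/P\le\epsilon/40$. Consequently,
$$z^j_k+e_k\in\mathcal X\ominus(\epsilon/20)\mathcal B\qquad\text{for }(j+1)P\le k\le(j+3)P. \tag{9}$$
For copy $0$, the same inclusion holds for $0\le k\le3P$.

Use the weights
$$\omega^0_k=\max\{0,\min\{1,3-k/P\}\},\qquad \omega^j_k=\max\{0,1-|k/P-j-2|\}\quad(j\ge1).$$
They sum to one. Apply $u_k=\sum_j\omega_k^ju_k^j\in\mathcal U$, and put $\bar z_k=\sum_j\omega^j_kz^j_k$. Then
$$\bar z_{k+1}=A\bar z_k+Bu_k+\sum_j(\omega^j_{k+1}-\omega^j_k)z^j_{k+1}.$$
The perturbation bound gives $\|\bar z_k-z_k\|\le2R^6/P\le\epsilon/40$. By (9) and convexity, $z_k+e_k\in\mathcal X$. ∎

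Let $\mathcal W=E\mathcal D\oplus\Delta\mathcal B$ and $\mathcal M'=\mathcal M\oplus(\epsilon/4)\mathcal B$. Given $\tilde y_0,\dots,\tilde y_{k-1}$ and $\rho\ge1$, let $\mathcal I^\rho_k$ be the set of endpoints $e_k$ of sequences with $e_0\in\mathcal X_0$ and
$$e_{t+1}-Ae_t\in\rho\mathcal W,\qquad \tilde y_t-e_t\in\rho\mathcal M' \tag{10}$$
for $0\le t<k$. An *estimator* assigns to each such history a set $\mathcal E_k$ with
$$\mathcal I_k^1\subseteq\mathcal E_k\subseteq\mathcal I_k^{1+\gamma}. \tag{11}$$

Each estimator defines a game with $H$ rounds. In round $k$, an opponent chooses a grid point $\tilde y_k\in4R^4\mathcal B$. The controller replies with a grid point $\tilde u_k\in\mathcal U\oplus\Delta\mathcal B$. Put $\tilde z_0=0$ and $\tilde z_{k+1}=\lfloor A\tilde z_k+B\tilde u_k\rceil$. The controller wins if
$$\tilde z_k+\mathcal E_k\subseteq\mathcal X\ominus(\epsilon/2)\mathcal B\qquad(0\le k\le H). \tag{12}$$

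**Lemma 6 (The game decides SAFE).** If a $(\gamma,\epsilon)$-safe controller exists, the controller has a winning strategy. A winning strategy yields a safe controller.

*Proof.* In both directions we will have $\|u_k-\tilde u_k\|\le\Delta$, and hence $\|z_k-\tilde z_k\|\le2R^3\Delta=\epsilon/12$.

Given a $(\gamma,\epsilon)$-safe controller, feed it $\tilde y$ and round its inputs. A point of $\mathcal E_k$ ends a sequence satisfying (10) with $\rho=1+\gamma\le2$. That sequence is within $2R^2\Delta\le\epsilon/24$ of a true error trajectory $e'$ with disturbances in $(1+\gamma)\mathcal D$. The values $\tilde y_t$ measure $e'$ with noise in $(1+\gamma)\mathcal M\oplus\epsilon\mathcal B$. Thus $z_k+e'_k\in\mathcal X\ominus\epsilon\mathcal B$, and (12) follows.

Conversely, feed a winning strategy with $\tilde y_k=\lfloor y_k\rceil$, and apply a point of $\mathcal U$ within $\Delta$ of its reply. If the noise lies in $\mathcal M\oplus(\epsilon/8)\mathcal B$, the moves $\tilde y_k$ are legal and $e_k\in\mathcal I^1_k\subseteq\mathcal E_k$. By (12), this controller is $(0,\epsilon/8)$-safe up to time $H$. Now apply Lemma 5. ∎

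### B. Offline complexity

**Theorem 1 (PSPACE-completeness).** SAFE is in PSPACE, even if the dimension is part of the input. It is PSPACE-hard for instances with seven states, $\mathcal U=[-1,1]$, $\mathcal D=\{0\}$, a cube $\mathcal M$, a symmetric polytope $\mathcal X$, and $\gamma\ge1/R$.

*Proof.* Use Lemma 6 with $\mathcal E_k=\mathcal I^1_k$. The game has polynomially many rounds, and each move has polynomial bit length. Legality of a move and each inequality in (12) can be checked by linear programming. The game is therefore decided in alternating polynomial time, which equals PSPACE [20].

For hardness, let $\mathcal L$ be in PSPACE and let $a$ be a word. Apply Lemma 1 to the complement of $\mathcal L$. Maximize the first $l$ variables, and fix them to $a$ by unit clauses. The resulting value is at most $1/4$ if $a\in\mathcal L$, and equals $1$ otherwise. Apply Section IV with Lemma 2(a) and $q=1$. Lemma 3 and Corollary 1 show that the required answer is yes exactly when $a\in\mathcal L$. ∎

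### C. Online complexity

Theorem 1 leaves open whether an expensive offline design could produce a cheap controller. The next result addresses this.

**Theorem 2 (Safe controllers solve PSPACE-complete problems).** In time polynomial in $l$, one can construct an instance of the seven-state type in Theorem 1, and a rational $\delta>0$, with the following properties.

1. A $(\gamma,\epsilon)$-safe controller exists.
2. Let $a\in\{\pm1\}^l$. Feed any safe controller the measurements whose first coordinate is $\delta a_i$ at time $2i$, for $1\le i\le l$, with all other entries zero. Then $u_{2l+1}\ge1/8$ if $a$ encodes a true quantified Boolean formula, and $u_{2l+1}\le-1/8$ otherwise.

Unless PSPACE ⊆ P/poly, no family of safe controllers for these instances can be evaluated to accuracy $1/16$ by circuits of polynomial size.

*Proof.* Let $f(a)=1$ if $a$ encodes a true quantified Boolean formula, and $f(a)=-1$ otherwise. Apply Lemma 1 to the language of words $(a,f(a))$, at length $l+1$. Maximize the first $l$ variables and average the next. Then $V_0\le(1+1/4)/2=5/8$, so Lemma 3 gives property 1.

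The prefix $(a,f(a))$ has value $1$. Extend it by the continuation rule. In (8), all terms with $i>l+1$ are nonpositive, and there are no terms with $i\le l$. Hence $f(a)c_{l+1}\ge1/8$. Since $c_{l+1}=u_{2l+1}$, this is property 2. A circuit approximating this input therefore computes $f$, which is PSPACE-complete. ∎

**Remark 1.** Convex quadratic programs are solvable in polynomial time [21]. Theorem 2 thus covers every scheme that stores polynomially many bits, updates them in polynomial time, and solves such a program of polynomial bit size at each step. Its observer, tubes, terminal ingredients and first-step set may come from an arbitrarily long offline computation. The scheme may even store all measurements and use the exact set of consistent states.

## VI. THE COST OF ACCURACY

We now trade a factor $1+\gamma$ in the uncertainty level for computation. We adapt the merge-and-reduce technique for geometric coresets [22] to relations between the states at two times.

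A controller has *$m$ bits of memory* if its input and next memory state depend only on $k$, $\hat x_k$ and a memory state in $\{0,1\}^m$.

**Theorem 3 (Approximation scheme).** Fix $n$, let $\mathcal D$ and $\mathcal M$ be symmetric, and let $\gamma>0$. Then SAFE can be solved in time
$$\exp\!\Big(O\big((\gamma^{-1}\log S)^{2n+2}\big)\Big).$$
Whenever the algorithm answers yes, it returns a safe controller with $O((\gamma^{-1}\log R)^{2n+2})$ bits of memory.

*Proof.* We construct an estimator (11) that needs few bits.

*Relations.* For a time interval $I=[a,b)$, let $\mathcal G^\rho_I$ be the set of pairs $(e_a,e_b)$ joined by a sequence satisfying (10) for $t\in I$. For $\rho\le2$, this set lies in $R^{O(1)}\mathcal B$. Let $\mathcal Z_I$ be the corresponding set for $\rho=1$ and zero measurements. Linearity and symmetry give
$$\mathcal G^\rho_I\oplus\beta\mathcal Z_I\subseteq\mathcal G_I^{\rho+\beta}\quad(\beta\ge0),\qquad \mathcal G_I^2\oplus(-\mathcal G_I^2)\subseteq4\mathcal Z_I. \tag{13}$$
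Moreover, $\Delta'\mathcal B\subseteq\mathcal Z_I$ for $\Delta'=\Delta/(2R)$, as one sees by setting all intermediate states to zero.

*Compression.* Let $\alpha=1/\lceil5(1+\log_2H)/\gamma\rceil$. Given a nonempty polytope $\mathcal K\subseteq\mathcal G_I^\rho$ with $\rho\le2$, choose vertices $p_0,\dots,p_d$ that span a simplex of maximal volume in its affine hull. By Cramer's rule, every point of $\mathcal K$ has the form
$$p_0+\sum_{i=1}^d t_i(p_i-p_0),\qquad |t_i|\le1 .$$
Divide the coefficient cube into $O(\alpha^{-2n})$ cells of side at most $\alpha/(2n)$. Keep the points corresponding to the corners of cells whose image meets $\mathcal K$. Replace each kept point by the corners of a cube of the lattice $\alpha\Delta'\mathbb Z^{2\dim x}$ that contains it.

By (13), the convex hull $\mathcal K'$ of these lattice points satisfies
$$\mathcal K\subseteq\mathcal K'\subseteq\mathcal K\oplus\alpha\big(\mathcal K\oplus(-\mathcal K)\big)\oplus\alpha\Delta'\mathcal B\subseteq\mathcal G_I^{\rho+5\alpha}.$$
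It is described by $O(\alpha^{-2n}\log(R/\alpha))$ bits. In fixed dimension, it is computable in time polynomial in $1/\alpha$, $\log R$ and the description of $\mathcal K$. An empty polytope is stored as empty.

*Merging.* At time $k$, partition $[0,k)$ into dyadic intervals according to the binary expansion of $k$, and store one polytope per interval. When $\tilde y_k$ arrives, append the compression of $\mathcal G^1_{[k,k+1)}$. While the last two intervals have equal length, compose their relations and compress the result.

By induction, the polytope stored for an interval $I$ of length $2^j$ contains $\mathcal G^1_I$ and is contained in
$$\mathcal G_I^{1+5\alpha(j+1)}\subseteq\mathcal G_I^{1+\gamma}.$$
The image $\mathcal E_k$ of $\mathcal X_0$ under the stored relations therefore satisfies (11).

*Solving the game.* A position consists of $k$, $\tilde z_k$ and the $O(\log H)$ stored polytopes. It takes $O((\gamma^{-1}\log R)^{2n+2})$ bits. The position and the two moves determine the next position, and (12) is checked by linear programming. Backward induction over the reachable positions solves the game in the stated time. Lemma 6 gives the answer and the controller.

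This controller stores three positions and the nominal state needed to form $y_k$. By Lemma 5 and the perturbation bound, the nominal state may be rounded at each step to accuracy $\epsilon/(20R^2)$. This proves the memory bound. ∎

**Theorem 4 (Lower bounds in $\gamma$ and $n$).** The following statements hold for instances with one input, $\mathcal D=\{0\}$ and a cube $\mathcal M$.

1. Let $n\ge7$ be odd and $a<(n-5)/4$. Under ETH, SAFE in dimension $n$ cannot be solved in time $\exp(\gamma^{-a}(\log S)^{O(1)})$.
2. Let $n\ge7$ be odd. There are instances with $\gamma\to0$ and $R=\gamma^{-O(1)}$ that admit a $(\gamma,\epsilon)$-safe controller, but on which every safe controller needs $\Omega(\gamma^{-(n-5)/4})$ bits of memory. This requires no complexity assumption.
3. For each fixed rational $\gamma\in[0,1)$, SAFE is PSPACE-hard with $n=O(\log S)$. Under ETH, it cannot be solved in time $\exp(2^{o(n)})\,S^{O(n)}$.

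*Proof.* For parts 1 and 2, use Lemma 2(a) with $q=(n-5)/2$. Then $\gamma=\Theta(T^{-2/q})$ and $S=T^{O(1)}$.

For part 1, regard a 3-SAT instance as a stochastic formula with $\mathrm{Av}=\emptyset$. Its value is $1$ if it is satisfiable and $0$ otherwise. Since $2a/q<1$, the supposed algorithm would decide satisfiability in time $2^{o(T)}=2^{o(N+J)}$.

For part 2, let $l$ be a power of two. Take maximized variables $a_1,\dots,a_l$, followed by $\log_2l$ maximized variables that encode an address $i$, and a last, averaged variable $b_N$. The condition $b_N=a_i$ can be written with $2l$ clauses. The value is $1/2$, so Lemma 3 applies, and $T=\Theta(l)$.

By (8), the bet $c_N$ of a safe controller has the sign of $a_i$. The measurements after time $2l$ and up to this bet depend only on the address. The memory state after time $2l$ must therefore distinguish all $2^l$ words $a$. This requires $l=\Theta(\gamma^{-q/2})$ bits.

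For part 3, use Lemma 2(b) with $\eta=(1-\gamma)/12$ in the reductions of Theorem 1 and part 1. Now $n=O(\log T)$ and $T\le S=T^{O(1)}$. Hence $\exp(2^{o(n)})S^{O(n)}=2^{o(T)}$. ∎

Part 3 should be compared with the time $S^{O(n)}$ in Proposition 1. Under ETH, measurement noise adds a second exponential in the dimension, even if the design may give up any fixed factor below two in the noise level.

## VII. ON THE CASE OF STOCHASTIC UNCERTAINTY

The setting of [1] has controllable pairs, stochastic disturbances and chance constraints. These features do not remove the hardness in Theorem 1.

**Chance constraints.** In [1], probabilities refer to the disturbance, while the measurement noise is treated robustly. For $\mathcal D=\{0\}$, such a chance constraint is the same as $x_k\in\mathcal X$ at every level $p\in(0,1]$. Our lower bounds therefore apply for every $p$.

**Controllability and nonzero disturbances.** In the seven-state system, let $B'$ have a nonzero component in the oscillator and in both clock modes, and none in the register. These modes have distinct nonzero eigenvalues, and the register is controllable. By the Hautus test, $(A,B+\nu B')$ is controllable for $\nu\ne0$.

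Use this input matrix together with $E=\nu(B+\nu B')$ and $\mathcal D=[-1,1]$. For a given input sequence, these changes move $x_k$ and $y_k$ by at most $\nu R^{O(1)}$. Write controllers as maps of $y$, take $\nu$ to be a sufficiently small inverse polynomial, and double $R$. The slack in Lemma 3 then survives. The violation in Lemma 4 also survives, with past disturbances zero and for every value of the last disturbance. Thus hardness persists with controllable pairs $(A,B)$ and $(A,E)$, and with one-step chance constraints required for all admissible pasts.

**Random measurement noise.** Suppose the noise is independent over time and has a positive density on $\mathcal M$. Require a measurable controller to satisfy the constraints almost surely for each $x_0\in\mathcal X_0$. Lemma 3 still applies.

If $V_0=1$, run the continuation rule while adding independent perturbations, uniform on $\eta\mathcal B$, to the measurements. By Lemma 4, every resulting sequence is admissible for, and leads to a violation from, one of $2N$ fixed initial states. The law of these sequences is absolutely continuous. For one of the initial states, the admissible violating sequences therefore have positive Lebesgue measure, and hence positive probability. The almost-sure problem is thus PSPACE-hard as well.

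## VIII. CONCLUSION

For stable linear systems of fixed dimension with polytopic data, constraint satisfaction with a prescribed margin takes polynomial time under exact measurements. Under bounded measurement noise it is PSPACE-complete from seven states on. Unless PSPACE ⊆ P/poly, every predictive control scheme of polynomial online complexity fails on some systems that can be controlled with margin. In this sense, the conservatism of lightweight schemes such as [1] cannot be removed in general.

The hard instances use state and initial polytopes with many facets, and inverse polynomial constraint margins. We make no claim for box state constraints, for fewer than seven states, or for constraints that need hold only with high probability over the measurement noise. Our upper bounds require the stability in Assumption 1.

## APPENDIX

### A. Proof of Proposition 1

Choose one point of $\mathcal U$ in every grid cell that meets $\mathcal U$, and call the resulting set $\mathcal U_\Delta$. Let $W$ be the largest set of grid points in $\mathcal X\ominus(\epsilon/2)\mathcal B$ with the following property: each $w\in W$ admits $u\in\mathcal U_\Delta$ such that $\lfloor Aw+Bu+Ed\rceil\in W$ for all vertices $d$ of $\mathcal D$. Repeated deletion computes $W$ in time $S^{O(n)}$. Answer yes if every rounded vertex of $\mathcal X_0$ lies in $W$.

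The set $W$ is the winning region of a finite safety game. If a $(\gamma,\epsilon)$-safe controller exists, a player of this game can simulate it from a vertex of $\mathcal X_0$, with zero noise and the same disturbances. The player chooses inputs in $\mathcal U_\Delta$ within $\Delta$ of the simulated ones. The grid trajectory then stays within $2R^3\Delta<\epsilon/2$ of the simulated trajectory. The algorithm therefore answers yes.

Conversely, suppose it answers yes. Since $\|A^{2R^2}\|\le1/2$, the set
$$\Omega=2\Delta\bigoplus_{t=0}^{2R^2-1}A^t\mathcal B$$
satisfies $A\Omega\oplus\Delta\mathcal B\subseteq\Omega\subseteq(\epsilon/2)\mathcal B$, as in [24]. Put $\mathcal C=\operatorname{conv}W\oplus\Omega$. Then $\mathcal X_0\subseteq\mathcal C\subseteq\mathcal X$.

Write a point of $\mathcal C$ as a convex combination of points of $W$ plus an element of $\Omega$. Apply the same convex combination of their inputs, and expand the disturbance in the vertices of $\mathcal D$. The successor lies in $\operatorname{conv}W\oplus A\Omega\oplus\Delta\mathcal B\subseteq\mathcal C$. Thus $\mathcal C$ is robust control invariant, and a safe controller exists. In fixed dimension, the zonotope $\Omega$, the convex hull and their sum have polynomial size and are computable in polynomial time. ∎

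### B. Proof of Lemma 2

(a) Put $m=\lceil T^{1/q}\rceil\ge2$ and $\theta_j=2\arctan(m^{-j})$. These angles have rational sines and cosines. For $1\le t\le T$, choose $j\le q$ with $m^{j-1}\le t\le m^j$. Then $t\theta_j\in[\pi/(2m),2]$, so $|\cos(t\theta_j)|\le1-1/(2m^2)$. Hence
$$|C(t)|\le1-\frac1{2qm^2}=1-9\eta=1-2\delta-\eta .$$

(b) We use the hyperbolic cosine method [25]. Put $\beta=\eta/3$ and $q=\lceil\beta^{-2}\ln(2T)\rceil$. If $\theta$ is uniform on the multiples of $2\pi/(T+1)$, then $\cos(t\theta)$ has mean zero for $1\le t\le T$. Hoeffding's lemma gives, for every real $s$,
$$\mathbb E\cosh\big(\beta(s+\cos t\theta)\big)\le e^{\beta^2/2}\cosh(\beta s).$$
By evaluating the $T+1$ candidates numerically, we can choose the angles one at a time so that
$$\sum_{t=1}^T\cosh\Big(\beta\sum_j\cos t\theta_j\Big)$$
grows by a factor of at most $e^{\beta^2}$ per step. After $q$ steps, $\frac12e^{\beta q|C(t)|}\le Te^{q\beta^2}$, so $|C(t)|\le2\beta$. Move each angle by at most $\beta/T$ to one with rational sine and cosine. Then $|C(t)|\le\eta=1-2\delta-\eta$. ∎
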